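# The Price of Layering in Reinforcement Learning with Linearly-Realizable Value Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-horizon guarantees for reinforcement learning (RL) with linearly $Q^\pi$-realizable value functions assume that the MDP is *layered*, meaning that no state can occur at two different steps. Mhammedi (2024) noted that this assumption is restrictive and asked what happens without it. We show that both the statistical and the computational complexity change, already at horizon three and with exact realizability.

First, competing with the best stationary policy takes $\Omega(A/\varepsilon^2)$ samples, even with a generative model, and the number of actions $A$ can be exponential in the feature dimension $d$. In layered MDPs, the dependence on $A$ is at most polylogarithmic. Second, even with two actions and a local simulator, there is no polynomial-time algorithm if Learning with Errors (LWE) is hard. Both bounds allow the learner to output an arbitrary history-dependent policy.

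We also show that the dependence on $A$ is exactly linear: $A\cdot\mathrm{poly}(d,H,1/\varepsilon)$ online episodes suffice, with polynomial running time for constant $d$.

## 1 Introduction

A central question in RL with large state spaces is which properties of a feature map make learning tractable. One much-studied property is *linear $Q^\pi$-realizability*, under which every policy has a state-action value function that is linear in known $d$-dimensional features (Du et al., 2020; Lattimore et al., 2020). Weisz et al. (2023) showed that it permits online learning with $\widetilde O(H^{11}d^7/\varepsilon^2)$ samples. Mhammedi (2024) gave an algorithm that is efficient given a cost-sensitive classification oracle, and runs in polynomial time for constant $d$. Its sample complexity has an extra $\mathrm{poly}(A)$ factor.

Both works assume a layered MDP. Layering is usually harmless, because one can append the step to the state. Here this device enlarges the set of policies whose values must be linear, and so it strengthens the assumption. Mhammedi (2024) points this out in a footnote. His conclusion lists three things one would like to remove: the oracle, the $\mathrm{poly}(A)$ factor, and layering.

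**Contributions.** We show that removing layering is incompatible with removing either of the other two. For non-layered MDPs we prove the following.

- A factor $A$ in the sample complexity is necessary. Hence $2^{\Omega(d)}$ samples can be needed at horizon three and constant accuracy (Theorem 3.1).
- Under LWE, polynomial time is impossible, even with two actions (Theorem 3.2).
- No sample bound independent of the number of states exists if the output must be stationary, or if the comparator may depend on the step (Theorem 3.3).
- With a stationary comparator and a step-dependent output, $A\cdot\mathrm{poly}(d,H,1/\varepsilon)$ episodes suffice, in polynomial time for constant $d$ (Theorem 3.4).

All the lower bounds come from one construction. It adds a nonlinear term to the dynamics that cancels for every stationary policy.

**Related works.** With a local simulator, linear $Q^\pi$-realizability allows polynomial time and a number of queries independent of $A$ (Yin et al., 2022; Weisz et al., 2022; see Weisz et al., 2023, Table 1). Efficient online algorithms are also known for deterministic dynamics (Ke et al., 2026) and under linear Bellman completeness (Fan, 2026).

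Earlier lower bounds weaken realizability in other ways. Du et al. (2020) allow inverse-polynomial misspecification. Weisz et al. (2021) and Kane et al. (2022) require linearity only of optimal values. The closest hardness result is due to Karimi and Tan (2025). They require linearity only for a parametric class of greedy or softmax policies, and their horizon grows with $d$. In our instances every policy $\pi:\mathcal X\to\Delta(\mathcal A)$ has exactly linear values. To our knowledge, these are the first superpolynomial lower bounds under that hypothesis.

We use several known ideas.

- A policy that ignores the clock faces a partially observed problem (Pardo et al., 2018).
- Hiding a partition in a large set of identical-looking states is a device from offline RL lower bounds (Foster et al., 2022).
- The hidden cap in Theorem 3.1 follows the ReLU bandit lower bound of Dong et al. (2021).
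- Theorem 3.2 represents lattice decryption by quadratic inequalities, as in Klivans and Sherstov (2009). Rohatgi and Foster (2025) use lattice assumptions for RL with unknown features.
- Our algorithm eliminates hypotheses using Bellman errors, as OLIVE does (Jiang et al., 2017). Its price update is the virtual-queue method (Neely, 2010). Its analysis uses a form of pushforward coverability, which Mhammedi et al. (2024) exploit with a local simulator.

**Paper organization.** Section 2 gives the setup and two structural results. Section 3 states the main theorems. Section 4 presents the construction, and Section 5 derives the lower bounds from it. Section 6 discusses limitations. The structural results and the upper bound are proved in the appendix.

## 2 Setup and Preliminaries

### 2.1 Reinforcement Learning in Non-Layered MDPs

An MDP consists of a finite state space $\mathcal X$ of arbitrary size, a set $\mathcal A$ of $A\ge2$ actions, a transition kernel $P$, an initial distribution $\rho_{\rm init}$, and a horizon $H$. Rewards lie in $[0,1]$ and have mean $R(x,a)$. We write $\mathcal X_h$ for the set of states reachable at step $h$. The MDP is *layered* if these sets are disjoint. We do not assume this.

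Let $\Pi$ be the set of *stationary* policies $\pi:\mathcal X\to\Delta(\mathcal A)$. A *step-dependent* policy is a sequence of elements of $\Pi$. Define
$$Q_h^\pi(x,a)=\mathbb E^\pi\Big[\sum_{k=h}^H r_k\,\Big|\,x_h=x,\ a_h=a\Big],\qquad J(\pi)=\mathbb E^\pi\Big[\sum_{h=1}^H r_h\Big],\qquad J^\star=\max_{\pi\in\Pi}J(\pi).$$

**Assumption 2.1 (Linear $Q^\pi$).** The learner knows a map $\phi:\mathcal X\times\mathcal A\to\mathbb R^d$ with $\|\phi\|\le1$. For every $\pi\in\Pi$ and $h\in[H]$, there is $\theta_h^\pi$ with $\|\theta_h^\pi\|\le H$ such that
$$Q_h^\pi(x,a)=\phi(x,a)^\top\theta_h^\pi\qquad\text{for all }(x,a)\in\mathcal X_h\times\mathcal A.\tag{1}$$

This is the assumption of Mhammedi (2024), with the same policy class and comparator.

**Access models.** An *online* learner plays episodes. A learner with a *generative model* makes queries, each of which returns either a draw from $\rho_{\rm init}$ or a reward and next state for a chosen pair $(x,a)$. A *local simulator* accepts such a pair only if $x$ has already been observed.

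A learner is *$\varepsilon$-accurate* on an MDP if its output satisfies $J^\star-\mathbb E J(\widehat\pi)\le\varepsilon$. Unless stated otherwise, $\widehat\pi$ may be any history-dependent policy.

**Additional notation.** Norms are Euclidean, and $\mathbb B(r)$ is the centered ball of radius $r$. We fix a default action $a_0$.

### 2.2 Range of States and Structural Results

A state $x\in\mathcal X_h$ has *positive range at step $h$* if $Q_h^\pi(x,\cdot)$ is non-constant for some $\pi\in\Pi$. Let $\mathcal X_h^+$ be the set of these states.

In a layered MDP, the probability of entering such a state is linear in $\phi$ (cf. Weisz et al., 2023). To see this, one changes the policy at $x$ and keeps all later values fixed. Without layering, changing the policy at $x$ also changes later values, and linearity fails. Nevertheless, the bound on the rank only doubles.

**Lemma 2.2.** Under Assumption 2.1, for $h\ge2$, the matrix $P(x\mid s,a)$ with rows $(s,a)\in\mathcal X_{h-1}\times\mathcal A$ and columns $x\in\mathcal X_h^+$ has rank at most $2d$. Consequently,
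$$\sum_{x\in\mathcal X_h^+}\overline P_h(x)\le2d,\qquad\text{where }\overline P_h(x):=\max_{(s,a)\in\mathcal X_{h-1}\times\mathcal A}P(x\mid s,a).$$

One could also require (1) at states that cannot occur at step $h$. That version reduces to the layered case.

**Proposition 2.3.** Suppose (1) holds on all of $\mathcal X\times\mathcal A$, for every $h$ and $\pi\in\Pi$. Then every step-dependent policy has linear $Q$-functions. After a change of coordinates depending only on $\phi$, the features have norm at most $1$ and the parameters have norm at most $dH$.

This reduction is unstable. Our hard instances satisfy its hypothesis up to an error of $2^{-H}$.

### 2.3 Computational Assumption

**Assumption 2.4 (LWE).** There are a polynomially bounded, efficiently computable modulus $q=q(n)\ge3$ and a noise distribution on the integers in $[-q/16,q/16]$ with the following property. For a uniform secret $s\in\mathbb Z_q^n$, no randomized polynomial-time algorithm distinguishes independent samples $(u,\langle u,s\rangle+e\bmod q)$ from uniform samples with inverse-polynomial advantage. Here $u$ is uniform and $e$ is the noise.

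Regev (2009) derived this from the worst-case quantum hardness of approximating lattice problems to polynomial factors. His noise is Gaussian, and for suitable parameters its mass beyond $q/16$ is negligible.

## 3 Main Results

**Theorem 3.1 (A factor $A$ is necessary).** Let $H\ge3$, $d\ge H+4$, $0<\varepsilon\le1/160$, and
$$2\le A\le(160\varepsilon)^{-(d-H-3)/2}.$$
Any learner that is $\varepsilon$-accurate on all MDPs satisfying Assumption 2.1 with these parameters needs more than $A/(12800\,\varepsilon^2)$ queries to a generative model. This remains true if (1) is also promised to hold within $2^{-H}$ at every state and step, reachable or not.

For $H=3$ and $\varepsilon=1/640$, taking $A=2^{d-6}$ gives a lower bound of $\Omega(2^d)$.

**Theorem 3.2 (Polynomial time is impossible).** Under Assumption 2.4, no learner with a local simulator can both run in time $\mathrm{poly}(d,1/\varepsilon,\log|\mathcal X|)$ and be $\varepsilon$-accurate on all MDPs with $H=3$ and $A=2$ that satisfy Assumption 2.1. The running time includes the time to evaluate the output policy.

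Horizon three is the smallest possible in both theorems. For $H=2$, a step-dependent policy has the same $Q$-functions as its second component, so appending the step to the state preserves Assumption 2.1.

The next result explains why the output may depend on the step while the comparator may not.

**Theorem 3.3 (The other formulations are unlearnable).** Let $H=3$, $A=2$, $d=5$, and let $m\ge4$ be even. Consider a learner making at most $m/8$ queries to a generative model. Each of the following holds on some MDP with at most $m+6$ states that satisfies Assumption 2.1.

1. If the learner always outputs a stationary policy, then $J^\star-\mathbb EJ(\widehat\pi)\ge1/12$.
2. Some step-dependent policy has value at least $\mathbb EJ(\widehat\pi)+1/12$.

**Theorem 3.4 (A factor $A$ is sufficient).** Under Assumption 2.1, for $\varepsilon,\delta\in(0,1)$, there is an online algorithm that returns a step-dependent policy satisfying $J(\widehat\pi)\ge J^\star-\varepsilon$ with probability at least $1-\delta$. It uses $A\cdot\mathrm{poly}(d,H,1/\varepsilon,\log(1/\delta))$ episodes and $\mathrm{poly}(A,\log(1/\delta))\cdot(2dH/\varepsilon)^{O(d)}$ arithmetic operations.

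**Comparison to previous results.** Theorem 3.1 shows that the sample bound of Weisz et al. (2023) does not extend to non-layered finite-horizon MDPs. Theorem 3.2 shows the same for the polynomial-time simulator guarantees.

Two guarantees of Mhammedi (2024) do extend, once the output may depend on the step: a $\mathrm{poly}(A,d,H,1/\varepsilon)$ sample bound, and polynomial time for constant $d$. In the larger model, neither the factor $A$ nor, under LWE, the restriction on $d$ can be dropped.

## 4 Construction, Intuition, and Challenges

### 4.1 High-Level Description

We embed the following one-step problem in an MDP. A *bandit with a linear minorant* has a finite context set $\mathcal C$, a context distribution, and known features $\psi(c,a)\in\mathbb R^{d_0}$ with $\|\psi\|\le1$. Its unknown success probabilities $g$ satisfy
$$0\le\ell(c,a):=\psi(c,a)^\top w\le g(c,a)\le1\qquad\text{for some }\|w\|\le2.$$
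Define
$$L^\star=\mathbb E\max_a\ell(c,a),\qquad G(\pi)=\mathbb E^\pi g(c,a).$$

The learner observes Bernoulli samples with mean $g$ and wants $G(\pi)\ge L^\star-\varepsilon$. Raising $g$ above $\ell$ only increases the learner's reward, but it can erase the information that identifies $w$.

### 4.2 Challenge: Keeping All Values Linear While Hiding the Linear Part

The $Q$-functions at a context must be affine in $\ell$, while the observed transitions must reveal only $g$.

**First key idea: cancellation through a delay.** Consider a state where the agent chooses a sign $\sigma$. Because the episode ends at step $H$, we can arrange that this choice is worth $2\sigma/3$ at step 2 and $-\sigma/3$ at step 3. If the agent arrives at step 3 twice as often as at step 2, the two contributions cancel for every stationary policy. Any amount of probability can therefore be sent through this state without affecting linearity.

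**Second key idea: a hidden partition.** We use many copies of this state, split into two hidden halves. Late arrivals go to the negative half. An early arrival goes to the positive half with probability $\ell/g$, and to the negative half otherwise.

A stationary policy that knows the partition earns an amount proportional to $\ell$. A learner that never sees the same copy twice cannot tell the halves apart, so it observes only $g$.

### 4.3 The Hard MDP

Fix $H\ge3$, a set $\mathcal Z$ of even size $N$, and a labeling $\chi:\mathcal Z\to\{\pm1\}$ with $\sum_z\chi(z)=0$. Define distributions on $\mathcal Z$ by
$$\nu_\pm(z)=\frac{1\pm(1-1/N)\chi(z)}N.$$
Both have full support, so the sets $\mathcal X_h$ will not depend on $\chi$.

Let $\mathrm{sgn}(a)=1$ for $a=a_0$, and $\mathrm{sgn}(a)=-1$ otherwise. Put
$$S_k=\tfrac23\left(-\tfrac12\right)^{H-1-k}\quad(1\le k\le H-1),\qquad S_k=0\quad(k\le0),\qquad S_k=\tfrac23\quad(k\ge H).$$
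All these numbers lie in $[-1/3,2/3]$.

The initial state is a random context. Rewards are deterministic and equal $(1+\bar r)/2$. The features are $\phi=(1,\bar\phi)/\sqrt2$. The table specifies $\bar r$, $\bar\phi$, and the transitions.

| State | $\bar r$ | Next state | $\bar\phi$ |
|---|---|---|---|
| $c\in\mathcal C$ | $0$ | $\nu_+$ w.p. $\ell/3$; $\nu_-$ w.p. $(g-\ell)/3$; `wait` w.p. $2g/3$; `end` w.p. $1-g$ | $\psi(c,a)$ |
| `wait` | $0$ | $\nu_-$ | $e_{\rm w}$ |
| $z\in\mathcal Z$ | $\mathrm{sgn}(a)S_1$ | $(\mathrm{sgn}(a),1)$ | $\mathrm{sgn}(a)e_0$ |
| $(\sigma,k)\in\{\pm1\}\times[H-2]$ | $\sigma(S_{k+1}-S_k)$ | $(\sigma,k+1)$, or `end` if $k=H-2$ | $\sigma e_k$ |
| `end` | $0$ | `end` | $0$ |

Here $\ell$ and $g$ are evaluated at $(c,a)$. The vectors $e_{\rm w},e_0,\dots,e_{H-2}$ are $H$ new coordinate vectors, orthogonal to the coordinates of $\psi$. Thus $d=d_0+H+1$. The features and rewards do not depend on $w$, $g$, or $\chi$.

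For $\pi\in\Pi$, let $s_\pi(z)=\sum_a\pi(a\mid z)\,\mathrm{sgn}(a)$ and $m_\pm=\sum_z\nu_\pm(z)s_\pi(z)$. Define
$$\kappa(\pi)=\frac{m_+-m_-}2=\Big(1-\frac1N\Big)\frac1N\sum_z\chi(z)s_\pi(z).$$

**Lemma 4.1 (Values).**

1. The MDP satisfies Assumption 2.1. Moreover, (1) holds within $2^{-H}$ at all states and steps.
2. Every stationary policy has $J(\pi)=\frac H2+\frac29\kappa(\pi)\,\mathbb E^\pi\ell(c,a)$. In particular, $J^\star=\frac H2+\frac29(1-\frac1N)L^\star$.
3. Every history-dependent policy has $J(\pi)\le\frac H2+\frac29G(\pi)$, where $G$ refers to its first action. Equality holds if, in $\mathcal Z$, it chooses sign $+1$ at step 2 and sign $-1$ at step 3.

*Proof.* Fix $\pi\in\Pi$, and let $n=H-h+1$ be the number of remaining steps. Write $Q_h^\pi=(n+\overline Q)/2$, where $\overline Q$ is the expected sum of $\bar r$. Telescoping gives
$$\overline Q(z,a)=\mathrm{sgn}(a)S_n,\qquad\overline Q((\sigma,k),a)=\sigma(S_{k+n}-S_k),\qquad\overline Q(\texttt{wait},a)=m_-S_{n-1},$$
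and $\overline Q(\texttt{end},a)=0$. At a context,
$$\overline Q(c,a)=\tfrac23\kappa(\pi)S_{n-1}\,\ell(c,a)+\tfrac13m_-\,(S_{n-1}+2S_{n-2})\,g(c,a).\tag{2}$$

The factor $S_{n-1}+2S_{n-2}$ is zero for every $n\in[H]$ except $n=2$, where it equals $S_1$. Contexts are reachable only when $n=H\ge3$. When $n=2$, the second term of (2) changes $Q_h^\pi$ by at most $|S_1|/6\le2^{-H}$.

Apart from that term, $\overline Q=\bar\phi^\top\omega$. The first block of $\omega$ is $\frac23\kappa(\pi)S_{n-1}w$, which has norm at most $1$. The other $H$ coordinates lie in $[-1,1]$. Hence $\theta_h^\pi=(n,\omega)/\sqrt2$ has squared norm at most $(H^2+H+1)/2\le H^2$. This proves part 1.

Part 2 follows from (2) with $n=H$. The maximum is attained by taking $s_\pi=\chi$ and acting greedily for $\ell$ on contexts.

For part 3, the agent enters $\mathcal Z$ at step 2 with probability $g/3$, and its total $\bar r$ is then $\pm2/3$. It enters at step 3 with probability $2g/3$, and its total $\bar r$ is then $\mp1/3$. The expected total is at most $4g/9$, with equality for the stated signs. ∎

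The *blind simulator* answers queries as in the table, with one change. It replaces every draw from $\nu_\pm$ by a uniform element of $\mathcal Z$ that it has not returned before. At $(c,a)$, it therefore needs only one Bernoulli sample with mean $g(c,a)$. It uses neither $\ell$ nor $\chi$.

**Lemma 4.2 (Reduction).** For a learner making at most $T\le N/2$ queries, there is a labeling $\chi$ for which
$$J^\star-\mathbb EJ(\widehat\pi)\ \ge\ \frac29\Big(L^\star-\mathbb E_{\rm blind}\,G(\widehat\pi)-\frac{T^2+1}N\Big).$$

*Proof.* Draw $\chi$ uniformly among balanced labelings. To sample $\nu_\pm$, first draw a sign, equal to $\pm$ with probability $1-1/(2N)$. Then draw a uniform state with that label.

Modify the experiment so that this last draw excludes states returned earlier. The two experiments can be coupled to agree except with probability $\sum_{i\le T}(i-1)/(N/2)\le T^2/N$.

In the modified experiment, condition on the transcript and on all signs drawn so far. All balanced labelings consistent with the returned states have the same likelihood. By symmetry, the next returned state is uniform among the unused states, whichever sign was drawn. The transcript therefore has exactly the law produced by the blind simulator.

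The quantity $G(\widehat\pi)\in[0,1]$ depends only on the transcript and the learner's randomness. Its expectation thus changes by at most $T^2/N$. By Lemma 4.1, the inequality holds on average over $\chi$, and hence for some $\chi$. ∎

## 5 Proofs of the Lower Bounds

### 5.1 Proof of Theorem 3.1

**The instances.** Let $\Delta=20\varepsilon\le1/8$ and $k=d-H-3$. By a volume comparison, a maximal $\sqrt{8\Delta}$-separated subset of the unit ball in $\mathbb R^k$ has at least $(8\Delta)^{-k/2}\ge A$ points. Lift $A$ of them to the upper unit hemisphere in $\mathbb R^{k+1}$. Lifting does not decrease distances, so we obtain unit vectors with $\langle u_a,u_b\rangle\le1-4\Delta$ for $a\ne b$.

Use a single context and the features $\psi(a)=(1,u_a)/\sqrt2$. Then $d_0=k+2$, as required. For a hidden action $b$, put
$$w=(\tfrac12+\Delta)\psi(b),\qquad g(a)=\tfrac12+\Delta\,\mathbb I\{a=b\}.$$
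We have $\ell(b)=g(b)=L^\star$. For $a\ne b$,
$$0\le\ell(a)\le(\tfrac12+\Delta)(1-2\Delta)\le\tfrac12.$$
So $\ell$ is a linear minorant of $g$.

**The hidden action is hard to find.** Consider a learner making $T\le A/(32\Delta^2)=A/(12800\varepsilon^2)$ queries. Let $\mathbb P_b$ be the joint law of its blind transcript and the first action $\widehat a$ of its output. Define $\mathbb P_0$ in the same way for $g\equiv1/2$, and let $T_b$ count the queries of action $b$ at the context.

The chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_b)\le-\tfrac12\ln(1-4\Delta^2)\,\mathbb E_0T_b\le4\Delta^2\,\mathbb E_0T_b.$$
By Pinsker's and Jensen's inequalities,
$$\frac1A\sum_b\mathbb P_b(\widehat a=b)\le\frac1A+\sqrt{\frac{2\Delta^2T}A}\le\frac34.$$
For some $b$, we therefore have $L^\star-\mathbb E_{\rm blind}G(\widehat\pi)\ge\Delta/4=5\varepsilon$.

Lemma 4.2 gives an MDP on which the expected suboptimality is at least $\frac{10}9\varepsilon-(T^2+1)/N$. This exceeds $\varepsilon$ for large $N$. The claim about unreachable states follows from Lemma 4.1. ∎

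### 5.2 Proof of Theorem 3.2

**Contexts.** Identify $\mathbb Z_q$ with $\{0,\dots,q-1\}$, fix a secret $s$, and let $\mathcal C=\mathbb Z_q^{n+1}$. To draw a context $c=(u,v)$, take an LWE sample and a uniform bit $y$, and add $(1-y)\lfloor q/2\rfloor$ to the last coordinate modulo $q$.

Let $t(c)=v-\langle u,s\rangle$, computed over the integers. Define
$$y(c)=\mathbb I\{\mathrm{dist}(t(c),q\mathbb Z)<q/4\}.$$
The noise bound ensures that $y(c)=y$ for every generated context.

**A quadratic minorant.** When $y=1$, the integer $t(c)$ is within $q/16$ of $jq$ for some $j\in\{-nq,\dots,1\}$. There are at most $2nq$ such indices. So we can fix $j$, depending on $s$, such that the event $E=\{|t(c)-jq|\le q/16\}$ has probability at least $1/(4nq)$. Put
$$f(c)=1-\big(4(t(c)-jq)/q\big)^2.$$
Then $f(c)\le y(c)$ for every $c$, and $f\ge15/16$ on $E$.

Let $\tilde c=(1,u/q,v/q)/\sqrt{n+2}$ and $\beta=4\sqrt{n+2}\,(-j,-s,1)$. We have
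$$f(c)=1-\langle\tilde c,\beta\rangle^2,\qquad\|\tilde c\|\le1,\qquad\|\beta\|^2\le144n^3q^2.$$

**The bandit.** Let $\eta=1/(288n^3q^2)$ and $\mathcal A=\{0,1\}$. Define
$$g(c,1)=\tfrac12+\eta y(c),\qquad\ell(c,1)=\tfrac12+\eta f(c),\qquad g(c,0)=\ell(c,0)=\tfrac{1+\eta}2.$$
Since $\eta\|\beta\|^2\le1/2$, we have $0\le\ell\le g\le1$. Moreover, $\ell=\psi^\top w$ for
$$\psi(c,1)=\frac{(1,0,\tilde c\otimes\tilde c)}{\sqrt2},\qquad\psi(c,0)=(0,1,0),\qquad w=\Big(\sqrt2(\tfrac12+\eta),\ \tfrac{1+\eta}2,\ -\sqrt2\,\eta\,\beta\otimes\beta\Big).$$
Here $\|w\|\le2$, and $\psi$ is computable without $s$.

Choosing action 1 exactly on $E$ shows that
$$L^\star\ge\frac{1+\eta}2+\frac{7\eta}{16}\cdot\frac1{4nq}\ge\frac{1+\eta}2+\frac\eta{10nq}.\tag{3}$$
For any policy with first action $a$,
$$G(\pi)=\frac{1+\eta}2+\frac\eta2\Big(\mathbb P(a=y)-\frac12\Big).\tag{4}$$

**The distinguisher.** Suppose that the learner in the theorem exists. Set $H=3$, $N=2^n$, and $\varepsilon=\eta/(90nq)$. Then $d=(n+2)^2+6$, so the learner's time bound $T$ is polynomial in $n$.

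Given samples that are either LWE or uniform, generate contexts from them as above, and record each bit $y$. Run the learner against the blind simulator, stopping it if it exceeds its time bound. A local simulator is queried only at observed contexts, so the recorded bits suffice to answer every query.

Finally, generate a fresh context with a fresh bit $y$. Accept if the first action of $\widehat\pi$ on this context equals $y$.

For uniform samples, the fresh context is independent of $y$, so the acceptance probability is at most $1/2$. For LWE samples, the learner is $\varepsilon$-accurate for every $s$ and $\chi$. Lemma 4.2, (3), and (4) then give acceptance probability at least
$$\frac12+\frac1{10nq}-\frac{2(T^2+1)}{\eta\,2^n}.$$
This contradicts Assumption 2.4. ∎

### 5.3 Proof of Theorem 3.3

**Part 1.** Use one context, $\psi=w=g=1$, and $N=m$. Draw a balanced $\chi$ uniformly, and reveal to the learner the label of every state of $\mathcal Z$ that is returned. At most $T\le N/8$ labels are revealed.

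Given this information, the remaining labels are exchangeable, and their sum has absolute value at most $T$. Hence $\sum_z|\mathbb E[\chi(z)\mid\text{transcript}]|\le2T$. A stationary output therefore has $\mathbb E\kappa(\widehat\pi)\le2T/N\le1/4$. By Lemma 4.1, its expected suboptimality is at least $\frac29(1-\frac1N-\frac14)\ge\frac19$.

**Part 2.** Use $m$ equally likely contexts, $\psi=w=0$, and $N=2$. Let $g(c,a)=\mathbb I\{a=b_c\}$ for independent uniform actions $b_c$. By Lemma 4.1, some step-dependent policy has value $H/2+2/9$.

The learner queries at most $m/8$ contexts, and it guesses $b_c$ with probability $1/2$ on each of the others. On average over the instances, $\mathbb EG(\widehat\pi)\le9/16$. For some instance, the gap is therefore at least $\frac29\cdot\frac7{16}>\frac1{12}$. ∎

## 6 Conclusion, Limitations, and Future Work

Without layering, linearly $Q^\pi$-realizable finite-horizon MDPs remain learnable against the best stationary policy. The sample complexity becomes linear in the number of actions, and polynomial time becomes impossible under LWE. A simulator removes neither cost.

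Our lower bounds do not apply to layered MDPs, so they do not decide whether the oracle or the $\mathrm{poly}(A)$ factor can be removed from Mhammedi's approach there. They also rely on a deadline, and say nothing about discounted MDPs.

The upper bound is proved for finite state spaces and exact realizability, and we have not optimized its dependence on $d$, $H$, and $1/\varepsilon$. We do not know whether it can be attained in polynomial time using a cost-sensitive classification oracle.

## A Organization of the Appendix

- Appendix B proves Lemma 2.2 and Proposition 2.3.
- Appendix C gives the algorithm for Theorem 3.4 and its parameters.
- Appendix D proves Theorem 3.4.
- Appendix E states two helper lemmas.

Symbols introduced in Sections 4 and 5 are reused below with new meanings.

## B Proofs of the Structural Results

Because $\mathcal X$ is finite, values and visitation probabilities of a stationary policy are polynomials in its free coordinates $(\pi(b\mid x))_{x\in\mathcal X,\,b\ne a_0}$.

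### B.1 Proof of Lemma 2.2

Assume that $m=|\mathcal X_h^+|\ge1$. For each $x\in\mathcal X_h^+$, choose $b_x$ such that $Q_h^\pi(x,b_x)-Q_h^\pi(x,a_0)$ is a nonzero polynomial. Choose a policy $\pi_0$ with all probabilities positive at which none of these polynomials vanishes.

For small $t\in\mathbb R^{\mathcal X_h^+}$, obtain $\pi_t$ from $\pi_0$ by moving probability $t_x$ from $a_0$ to $b_x$ at each $x\in\mathcal X_h^+$. Regard all values of $\pi_t$ as elements of $\mathbb R[t]$. Then
$$D_x:=Q_h^{\pi_t}(x,b_x)-Q_h^{\pi_t}(x,a_0)\ne0.$$

By (1), every linear relation among the features on $\mathcal X_h\times\mathcal A$ also holds among the corresponding polynomials $Q_h^{\pi_t}(x,a)$. These polynomials therefore span a space of dimension at most $d$, and the same is true at step $h-1$. Let $\mathcal W$ be the span of the step-$h$ polynomials and the constant $1$. The Bellman equation gives
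$$Q_{h-1}^{\pi_t}(s,a)\equiv\sum_{x\in\mathcal X_h^+}P(x\mid s,a)\,t_xD_x\pmod{\mathcal W}.$$

Define $L:\mathbb R^{\mathcal X_h^+}\to\mathbb R[t]/\mathcal W$ by $L(c)=\sum_xc_xt_xD_x$. It maps the row space of our matrix into a space of dimension at most $d$. So it suffices to prove that $\dim\ker L\le d$.

Order monomials lexicographically. Let $\mathcal M$ be the set of leading monomials of nonzero elements of $\mathcal W$. Polynomials with distinct leading monomials are independent, so $|\mathcal M|\le d+1$. Let $M_x\in\mathcal M$ be the leading monomial of $D_x$. Then $t_xM_x$ is the leading monomial of $t_xD_x$.

Form a multigraph on monomials with one edge $\{M_x,t_xM_x\}$ for each $x\in\mathcal X_h^+$. A cycle would give an identity $\prod_xt_x^{\pm1}=1$ over a nonempty set of distinct variables, which is impossible. The graph is therefore a forest, and its $m$ edges touch at least $m+1$ vertices.

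At least $m-d$ of these vertices lie outside $\mathcal M$, and each has the form $t_xM_x$. Select one such $x$ for each of them. Any nontrivial combination of the selected $t_xD_x$ has its leading monomial outside $\mathcal M$, so it is not in $\mathcal W$. Thus $\operatorname{rank}L\ge m-d$, which proves the rank bound.

Finally, Lemma E.1 gives at most $2d$ rows that generate every row with coefficients in $[-1,1]$. Their sum dominates $\overline P_h$ on $\mathcal X_h^+$, and each has total mass at most one. ∎

### B.2 Proof of Proposition 2.3

Let $c$ be a signed measure on $\mathcal X\times\mathcal A$, and let $\sigma=(\sigma_1,\sigma_2,\dots)$ be a sequence in $\Pi$. Start from a state-action pair, and use $\sigma_j$ at the $j$-th subsequent state. Let $F_k^\sigma(c)$ be the expected reward $k$ steps after the start, integrated against $c$.

Call $c$ *$n$-null* if $F_k^\pi(c)=0$ for all $k<n$ and all stationary $\pi$. We claim that an $n$-null measure satisfies $F_k^\sigma(c)=0$ for all $k<n$ and all $\sigma$. We use induction on $n$. The case $n=1$ holds because $F_0$ does not depend on the policy.

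Let $m_j^\pi(x)$ be the probability under $\pi$ of being at $x$ after $j$ steps, integrated against $c$. Put $c_{x,b}=\delta_{(x,b)}-\delta_{(x,a_0)}$. Switching from $\pi$ to $\sigma$ one step at a time gives
$$F_k^\sigma(c)-F_k^\pi(c)=\sum_{j=1}^k\ \sum_{x,\ b\ne a_0}m_j^\pi(x)\big(\sigma_j(b\mid x)-\pi(b\mid x)\big)F_{k-j}^{(\sigma_{j+1},\sigma_{j+2},\dots)}(c_{x,b}).\tag{5}$$

Take $\sigma$ to be a stationary perturbation of $\pi$ in coordinate $(x,b)$. Dividing by the perturbation and letting it tend to zero yields the polynomial identities
$$\sum_{j=1}^km_j^\pi(x)F_{k-j}^\pi(c_{x,b})=0\qquad(k<n).$$

Let $j_0\ge1$ and $i_0\ge0$ be the first indices, possibly infinite, at which $m_j^\pi(x)$ and $F_i^\pi(c_{x,b})$ are nonzero polynomials. If $j_0+i_0<n$, the identity for $k=j_0+i_0$ would say that a product of two nonzero polynomials is zero. So $j_0+i_0\ge n$.

Consequently, $c_{x,b}$ is $(n-j)$-null whenever $m_j^\pi(x)$ is a nonzero polynomial. By the induction hypothesis, every term on the right of (5) vanishes for $k<n$. This proves the claim.

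Now suppose that $\sum c(x,a)\phi(x,a)=0$. By hypothesis, $c$ annihilates $Q_h^\pi$ for every $h$ and every stationary $\pi$. Taking differences in $h$ shows that $c$ is $H$-null. By the claim, $c$ annihilates the $Q$-functions of every step-dependent policy. These functions therefore lie in the span of the coordinates of $\phi$.

For the norm bounds, apply Lemma E.1 to the feature vectors. Use the resulting coefficients, divided by $\sqrt d$, as the new features. Each new parameter consists of at most $d$ values of the $Q$-function, multiplied by $\sqrt d$. Its norm is at most $dH$. ∎

## C The Algorithm and Choice of Parameters

The best stationary policy need not be greedy for its own $Q$-function. Its parameters therefore satisfy only a Bellman *inequality*.

The algorithm maintains a set of candidate parameter sequences. At states where actions may matter, it gives control to the candidates that promise the largest values. Prices keep each candidate's average influence close to its share of the set. If the resulting policy is poor, many candidates must violate either the Bellman inequality or a consequence of Lemma 2.2.

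### C.1 Choice of Parameters

Set
$$\varepsilon_0=\frac\varepsilon{16H},\qquad\gamma=\frac{\varepsilon_0}{\sqrt d},\qquad\xi=\frac{\varepsilon_0}H,\qquad p=\frac{\gamma^2}{6H^2},\qquad\zeta=\frac{\varepsilon_0p}H,$$
$$\alpha=\frac\zeta4,\qquad K=\frac{4d}\zeta,\qquad U=\frac{KA}\xi,\qquad\eta=\frac\zeta{2KU}.$$
Let $\mathcal N=(\alpha/\sqrt d)\mathbb Z^d\cap\mathbb B(H)$, and let $M=|\mathcal N|\le(1+2H\sqrt d/\alpha)^d$. For a sufficiently large absolute constant $C_0$, set
$$T=\Big\lceil\frac{H\ln M}\zeta\Big\rceil+1,\qquad n=\Big\lceil\frac{C_0H^2KU}{\zeta^2}\ln\frac{HTM}{\varepsilon_0\delta}\Big\rceil.$$

Define
$$v(x,\theta)=\max_a\phi(x,a)^\top\theta,\qquad\Gamma(x,\theta)=\max_a\big|(\phi(x,a)-\phi(x,a_0))^\top\theta\big|.$$
A *candidate* is a sequence $(\theta_1,\dots,\theta_H)\in\mathcal N^H$, with $\theta_{H+1}=0$. For a measure $b$ on $\mathcal N$, we write $|b|$ for its mass and $\langle b,f\rangle=\sum_\theta b(\theta)f(\theta)$.

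### C.2 The Policy of One Round

Let $\mu$ be uniform on the remaining candidates, and let $\mu_h$ be the marginal of $\theta_h$. All step-$h$ vectors below are indexed by the support of $\mu_h$. Call a state $x$ *flagged at step $h$* if
$$\max_a\ \mathbb E_{\theta\sim\mu_h}\Big[\big((\phi(x,a)-\phi(x,a_0))^\top\theta\big)^2\Big]>\gamma^2.$$

**Allocation.** Given a state $x$ and prices $\lambda\ge0$, give $\theta$ the score $s(\theta)=v(x,\theta)-\lambda(\theta)$. Go through the parameters with positive score in decreasing order of score. Assign mass $K\mu_h(\theta)$ to each, stopping when the total reaches one; the last assignment may be partial. Call the resulting sub-probability measure $\mathrm{Top}_h(x,\lambda)$.

Let $\tau$ be the last score served if the total reaches one, and let $\tau=0$ otherwise. Put $W_h(x,\lambda)=\{\theta:s(\theta)>\tau\}$. Then, for every sub-probability measure $b$,
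$$\mu_h(W_h(x,\lambda))\le\frac1K,\qquad\langle b,s\rangle\le\langle\mathrm{Top}_h(x,\lambda),s\rangle+H\,b(W_h(x,\lambda)).\tag{6}$$
The first inequality holds because every member of $W_h$ receives its full mass. The second follows from $s\le H$ and $0\le\tau\le\langle\mathrm{Top}_h,s\rangle$.

**Actions.** At step $h$, the policy draws $\lambda_h$ independently and uniformly from a list $\Lambda_h$ constructed below. At an unflagged state it plays $a_0$.

At a flagged state, let $\bar b_h=\mathrm{Top}_h(x_h,\lambda_h)$. Let $k(\cdot\mid\theta)$ choose a fixed maximizer of $\phi(x_h,a)^\top\theta$ with probability $1-\xi$, and a uniform action otherwise. The policy plays $a$ with probability
$$\varpi(a)=\sum_\theta\bar b_h(\theta)k(a\mid\theta)+\frac{1-|\bar b_h|}A\ \ge\ \frac\xi A.$$
This rule depends only on the step, the state, and fresh randomness.

**Weights.** The following weights are used for training and testing. Start with $b_1^-=\mu_1$. At an unflagged state, set $b_h=\bar b_h=b_h^-$. At a flagged state, set
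$$b_h(\theta)=\frac{\bar b_h(\theta)\,k(a_h\mid\theta)}{\varpi(a_h)}.$$
In both cases, set $b_{h+1}^-(\theta')=\sum_\theta b_h(\theta)\,\mu(\theta_{h+1}=\theta'\mid\theta_h=\theta)$.

By induction, $b_h^-$, $\bar b_h$, and $b_h$ are sub-probability measures bounded by $U\mu_h$. Averaging $b_h$ over $a_h$ gives $\bar b_h$.

**Prices.** Once $\Lambda_1,\dots,\Lambda_{h-1}$ are fixed, collect $n$ independent copies $(x^i,b^{-,i})$ of $(x_h,b_h^-)$. Start with $\lambda^1=0$. For each $i$, let $\bar b^i=\mathrm{Top}_h(x^i,\lambda^i)$ if $x^i$ is flagged, and let $\bar b^i=b^{-,i}$ otherwise. Update coordinatewise:
$$g^i=\frac{\bar b^i-b^{-,i}}{\mu_h},\qquad\lambda^{i+1}=\max(0,\lambda^i+\eta g^i).$$
Set $\Lambda_h=(\lambda^1,\dots,\lambda^n)$.

**Tests.** Let $I_h=\mathbb I\{x_h\text{ flagged}\}\,b_h^-(W_h(x_h,\lambda_h))$. With expectations under the completed policy, define
$$\mathcal B_h(\theta,\theta')=\mathbb E\Big[\frac{b_h(\theta)}{\mu_h(\theta)}\big(\phi(x_h,a_h)^\top\theta-r_h-v(x_{h+1},\theta')\big)\Big],$$
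$$\mathcal C_h(\theta)=\mathbb E\big[I_h\,\mathbb I\{\Gamma(x_h,\theta)>\gamma/2\}\big].$$

### C.3 The Full Algorithm

1. From $n$ initial states, compute the empirical mean $\widehat v(\theta)$ of $v(x_1,\theta)$ for every $\theta\in\mathcal N$.
2. For each target $j\in\varepsilon_0\mathbb Z\cap[-H-1,H]$, start with all candidates satisfying $\widehat v(\theta_1)\ge j$. Repeat the following for $T$ rounds, or until no candidate remains.
   - Construct $\Lambda_1,\dots,\Lambda_H$ as in Section C.2.
   - Run the resulting policy for $n$ fresh episodes. Estimate its value and all $\mathcal B_h$ and $\mathcal C_h$ by empirical means.
   - Delete every candidate for which $\widehat{\mathcal B}_h(\theta_h,\theta_{h+1})>2\zeta$ or $\widehat{\mathcal C}_h(\theta_h)>2\zeta$ for some $h$.
3. Return the policy with the largest estimated value.

## D Analysis: Proof of Theorem 3.4

**The good event.** Write $u^i=b^{-,i}/\mu_h$. Consider every empirical mean in the algorithm, together with the coordinatewise averages of $u^i$, $g^i$, and $\lambda^ig^i$. Let $\mathcal E$ be the event that each is within $\zeta$ of the average of its conditional means.

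**Lemma D.1 (Prices).** The event $\mathcal E$ has probability at least $1-\delta$. On this event, in every round and at every step,
$$\mathbb Eb_h^-\le2\mu_h,\qquad\mathbb Eb_h\le2\mu_h,\qquad\mathbb E\langle\bar b_h-b_h^-,\lambda_h\rangle\ge-2\zeta.\tag{7}$$

*Proof.* We show by induction that $\mathbb Eb_h^-\le(1+2(h-1)\zeta)\mu_h$. This holds for $h=1$, and it implies $\mathbb Eu^i\le2$.

Fix a coordinate $\theta$. We have $-u^i\le g^i\le K$. If $\lambda^i\ge H$, the score is nonpositive, so $g^i\le0$. Hence $\lambda^i\le H+\eta K\le2H$ for all $i$. The update then gives
$$\frac1n\sum_ig^i\le\frac{\lambda^{n+1}}{\eta n}\le\zeta.$$

Also, $(g^i)^2\le K^2+Uu^i$, whose average is at most $K^2+3U\le4KU$ on $\mathcal E$. Summing the inequalities $(\lambda^{i+1})^2\le(\lambda^i+\eta g^i)^2$ yields
$$\frac1n\sum_i\lambda^ig^i\ge-\frac\eta{2n}\sum_i(g^i)^2\ge-\zeta.$$

Sample $i$ is independent of $\lambda^i$. So the averages of the conditional means equal the corresponding expectations under the completed policy. On $\mathcal E$, this gives
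$$\mathbb Eb_h=\mathbb E\bar b_h\le\mathbb Eb_h^-+2\zeta\mu_h,$$
and, after averaging over $\theta\sim\mu_h$, the last inequality of (7). Applying the kernel $\mu(\theta_{h+1}\mid\theta_h)$ completes the induction. The first two inequalities of (7) follow from $2H\zeta\le1$.

It remains to bound the failure probability. Every averaged variable has absolute value at most $3HU$. Until the first failure, the bounds just proved show that its conditional second moment is at most $18H^2KU$. There are $O(H^2TM^2/\varepsilon_0)$ averages. Lemma E.2 and a union bound over the first failure give $\mathbb P(\mathcal E)\ge1-\delta$. ∎

From now on we work on $\mathcal E$. Let $\pi^\star$ be an optimal stationary policy. Round each coordinate of $\theta_h^{\pi^\star}$ toward zero to obtain $\theta_h^\circ\in\mathcal N$, at distance at most $\alpha$.

Fix the largest target $j\le\widehat v(\theta_1^\circ)$. The candidate $\theta^\circ$ is initially present for this target. Since $\mathbb Ev(x_1,\theta_1^\circ)\ge J^\star-\alpha$, every candidate for this target satisfies
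$$\mathbb Ev(x_1,\theta_1)\ge J^\star-\alpha-\varepsilon_0-2\zeta\ge J^\star-4\varepsilon_0.\tag{8}$$

**Lemma D.2 (Survival).** For this target, $\theta^\circ$ is never deleted.

*Proof.* In the Bellman equation for $\pi^\star$, bound the average over next actions by the maximum. After rounding, this gives
$$\phi(x,a)^\top\theta_h^\circ\le R(x,a)+\mathbb E[v(x',\theta_{h+1}^\circ)\mid x,a]+2\alpha\qquad\text{on }\mathcal X_h\times\mathcal A.$$
The weight $b_h$ is nonnegative and is determined before $r_h$ and $x_{h+1}$ are drawn. By (7), $\mathcal B_h(\theta_h^\circ,\theta_{h+1}^\circ)\le4\alpha=\zeta$.

For the second test, note that $\gamma/2\ge2\alpha$. Thus $\Gamma(x_h,\theta_h^\circ)>\gamma/2$ implies $x_h\in\mathcal X_h^+$. Conditional on $b_h^-$ and $\lambda_h$, the probability that $x_h=x$ is at most $\overline P_h(x)$, where we set $\overline P_1=\rho_{\rm init}$. Moreover, $b_h^-$ and $\lambda_h$ are independent. By (6), (7), and Lemma 2.2,
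$$\mathcal C_h(\theta_h^\circ)\le\sum_{x\in\mathcal X_h^+}\overline P_h(x)\,\mathbb E\big[b_h^-(W_h(x,\lambda_h))\big]\le2d\cdot\frac2K=\zeta.$$
Both estimates are therefore at most $2\zeta$. ∎

**Lemma D.3 (Few deletions imply a good policy).** If a round for this target deletes at most a $\zeta$ fraction of its candidates, then its policy has value at least $J^\star-14H\varepsilon_0$.

*Proof.* Surviving candidates have $\mathcal B_h,\mathcal C_h\le3\zeta$. Every candidate has $\mathcal B_h\le4H$, by (7), and $\mathcal C_h\le1$. Hence
$$\mathbb E_\mu\mathcal B_h\le7H\zeta,\qquad\mathbb E_\mu\mathcal C_h\le4\zeta.$$

At a flagged state, $\mathbb E_{\mu_h}\Gamma(x,\theta)^2>\gamma^2$. Since $\Gamma\le2H$,
$$\mu_h\{\theta:\Gamma(x,\theta)>\gamma/2\}\ge\frac{3\gamma^2}{16H^2}\ge p.$$
It follows that $\mathbb EI_h\le4\zeta/p$.

Let $Y_h=\mathbb E\langle b_h^-,v(x_h,\cdot)\rangle$, so that $Y_{H+1}=0$. We compare $Y_h$ with $Y_{h+1}$ in three steps.

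*Reallocation.* At flagged states, apply (6) with $b=b_h^-$. At unflagged states, $\bar b_h=b_h^-$. The price bound in (7) then gives
$$Y_h\le\mathbb E\langle\bar b_h,v(x_h,\cdot)\rangle+2\zeta+4H\zeta/p.\tag{9}$$

*Action.* At flagged states, uniform exploration loses at most $2H\xi$ relative to the greedy action. For unflagged states, put $\Sigma=\mathbb E_{\mu_h}\theta\theta^\top$. On the support of $\mu_h$, Cauchy–Schwarz gives
$$v(x,\theta)-\phi(x,a_0)^\top\theta\le\gamma\sqrt{\theta^\top\Sigma^\dagger\theta}.$$
Since $\mathbb E_{\mu_h}\theta^\top\Sigma^\dagger\theta\le d$ and $\mathbb Eb_h\le2\mu_h$, we obtain
$$\mathbb E\langle\bar b_h,v(x_h,\cdot)\rangle\le\mathbb E\sum_\theta b_h(\theta)\phi(x_h,a_h)^\top\theta+2H\xi+2\gamma\sqrt d.\tag{10}$$

*Transition.* Averaging the definition of $\mathcal B_h$ over $\mu$ gives
$$\mathbb E\sum_\theta b_h(\theta)\phi(x_h,a_h)^\top\theta=\mathbb E\big[|b_h|\,r_h\big]+Y_{h+1}+\mathbb E_\mu\mathcal B_h\le\mathbb Er_h+Y_{h+1}+7H\zeta.\tag{11}$$

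By the choice of parameters, the errors in (9)–(11) total at most $10\varepsilon_0$. Summing over $h$, the policy has value at least $Y_1-10H\varepsilon_0$. Finally, $Y_1\ge J^\star-4\varepsilon_0$ by (8). ∎

**Suboptimality.** Suppose all $T$ rounds for this target deleted more than a $\zeta$ fraction of their candidates. Then at most $M^He^{-\zeta T}<1$ candidates would remain, contradicting Lemma D.2. So some round satisfies Lemma D.3. Selecting by estimated value loses at most $2\zeta$, and therefore
$$J(\widehat\pi)\ge J^\star-14H\varepsilon_0-2\zeta\ge J^\star-\varepsilon.$$

**Episodes and running time.** The algorithm uses $O(H^2Tn/\varepsilon_0)$ episodes. In this expression only $n$ depends on $A$, and it does so linearly.

Each deletion rule involves at most two consecutive parameters. The remaining candidates are therefore the paths in a layered graph with at most $M$ vertices per layer. The marginals and kernels of $\mu$ can be computed by counting paths forward and backward. All computations are polynomial in $M$, $A$, $d$, and the number of episodes, and $M=(2dH/\varepsilon)^{O(d)}$. ∎

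## E Helper Lemmas

**Lemma E.1 (Barycentric spanner; Awerbuch and Kleinberg, 2008).** A finite set of vectors spanning an $r$-dimensional space contains $r$ vectors that generate every member of the set with coefficients in $[-1,1]$.

*Proof.* Choose a basis from the set with the largest absolute determinant, and apply Cramer's rule. ∎

**Lemma E.2 (Freedman, 1975).** Let $D_1,\dots,D_n$ be martingale differences with $|D_i|\le b$ and conditional variances at most $\sigma^2$. Then, for every $\zeta>0$,
$$\mathbb P\Big(\Big|\frac1n\sum_{i=1}^nD_i\Big|>\zeta\Big)\le2\exp\Big(-\frac{n\zeta^2}{2\sigma^2+2b\zeta/3}\Big).$$
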